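\documentclass[aps,prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Pfaffian Statistics of the Scattering Poles at the Band Edges\\ of a Chaotic Scatterer without Time-Reversal Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the poles of the scattering matrix of a random scatterer of $M$ sites attached to $N$ tight-binding leads, keeping the exact energy dependence of the leads. For a scatterer from the Gaussian unitary ensemble, with Gaussian couplings or a solvable family of tunnel contacts, we prove that resonances, virtual states and bound states together form an explicit Pfaffian point process for all $M\ge N$. We then let $M\to\infty$ at fixed $N$, with the spectrum edge within $O(M^{-2/3})$ of the band edge and the contacts within $O(M^{-1/3})$ of ideal. The poles near the edge have a universal limit for real and for complex Wigner scatterers with subgaussian entries. In the complex case, for ideal or undercoupled contacts, we obtain all correlation functions of this limit in terms of Airy functions, for any number of equivalent or inequivalent channels. The Airy process is recovered when the contacts are closed.
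\end{abstract}
\maketitle

\section{Introduction}

Once a quantum dot or a microwave cavity is connected to leads, its levels become poles of the scattering matrix $S(E)$. These poles fix the positions and widths of the peaks of the delay-time. They also set the energy scale on which the transmission varies, and hence the scale of the thermopower. In a chaotic cavity they change erratically from sample to sample, so that one has to ask for their joint distribution.

Random matrix theory answers this question in the bulk of a wide conduction band, where the self-energies of the leads can be taken constant (see Ref.~\onlinecite{FSa} for a review). Without time-reversal symmetry the answer covers any number $N$ of channels. Fyodorov and Sommers~\cite{FSo} found the density of the poles, and Fyodorov and Khoruzhenko~\cite{FK} expressed all their correlation functions as determinants. For ideal contacts, a solvable model is a random unitary matrix with $N$ rows and columns removed, whose eigenvalues have the density~\cite{ZS}
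\begin{equation}
P(z_1,\dots,z_M)\propto\prod_{i<j}|z_i-z_j|^2\prod_j(1-|z_j|^2)^{N-1}.
\label{bulk}
\end{equation}

Abbout, Fleury, Muttalib and Pichard~\cite{AFMP} showed that the wide band laws of the delay-time and of the thermopower fail near the edge of a tight-binding band. They observed that chaotic scattering at all energies goes with a semicircular level density which exactly fills the band. They also found numerically that the edge distributions depend on a single variable $\alpha$, which measures the distance to the edge on the Tracy--Widom scale. This led them to propose a universal theory of scattering at the edge, and to ask about its correlations. Their scatterer is drawn from a Cauchy ensemble which is retuned at each Fermi energy. To follow $S$ as a function of energy one needs a single Hamiltonian, and we take the Gaussian or Wigner scatterer having their semicircle.

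The edge problem differs from the bulk one because the poles are of three kinds. Two resonances can meet and turn into two virtual states, and a virtual state can cross the threshold and become bound. Two parts of this picture were known. For one lead and each of the three Gaussian ensembles, Kozhan~\cite{Ko} found the joint density of all poles, on a set defined by interlacing conditions. He did not consider correlation functions or limits. The bound states alone are governed by Hermitian perturbations of finite rank, whose critical behavior is well understood~\cite{BBP,Pe,BV,BGS}. To our knowledge, the joint density for several leads and the correlations of the resonances at the edge had not been obtained.

In this paper we solve both problems when time-reversal symmetry is broken. Theorem~\ref{finite} gives the counterpart of Eq.~(\ref{bulk}) outside the wide band limit, for Gaussian scatterers with two families of contacts and all $M\ge N$. Determinants are replaced by Pfaffians. Theorem~\ref{univ} shows that the poles near the edge have a universal limit for subgaussian Wigner scatterers with nearly ideal contacts. Theorem~\ref{edge}, our main result, gives every correlation function of this limit in the unitary class, for any fixed $N$ and for ideal or undercoupled contacts. For the time-reversal invariant class considered in Ref.~\onlinecite{AFMP}, we prove that the limit exists and is universal, but we have no formula for its correlation functions.

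\section{Poles of the scattering matrix for a finite band}

The scatterer is an $M\times M$ Hermitian matrix $H$. An $M\times N$ matrix $B$, with $N\le M$, couples it to the end sites of $N$ semi-infinite chains with unit hopping. We write $E=\zeta+1/\zeta$. The band $[-2,2]$ corresponds to $\zeta=e^{ik}$ and the physical sheet to $|\zeta|>1$. Eliminating everything except the end sites, as in Ref.~\onlinecite{AFMP}, gives
\begin{equation}
S=-(\zeta^{-1}-\tilde H)(\zeta-\tilde H)^{-1},\qquad \tilde H=B^\dagger(E-H)^{-1}B .
\end{equation}
By the \emph{poles} we mean the roots $\zeta_1,\dots,\zeta_{2M}$ of the real monic polynomial
\begin{equation}
p(\zeta)=\det(\zeta^2-\zeta H+1-BB^\dagger)=\zeta^{M-N}\det(E-H)\det(\zeta-\tilde H).
\label{p}
\end{equation}
Roots outside the unit circle are real and are the bound states. Real roots inside it are the virtual states. The other roots come in conjugate pairs and are the resonances.

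The poles determine the total scattering phase, since $\det(-\zeta^2S)=\prod_j(1-\zeta\zeta_j)/(\zeta-\zeta_j)$. The factor $\zeta^2$ only shifts the reference plane in the leads. The sum of the delay-times of $\zeta^2S$ is therefore
\begin{equation}
\tr Q(E)=\frac{\hbar}{2\sin k}\sum_{j=1}^{2M}\frac{1-|\zeta_j|^2}{|e^{ik}-\zeta_j|^2},\qquad 0<k<\pi .
\label{delay}
\end{equation}
The law of the poles thus gives the law of $\tr Q$ at all energies simultaneously. Only bound states contribute negative terms to this sum.

\section{Gaussian scatterers and Pfaffian ensembles}
\label{secfinite}

Let $n>0$, and let $H$ belong to the Gaussian unitary ensemble (GUE) with density proportional to $e^{-n\tr H^2/2}$. The matrix $B$ is independent of $H$. By unitary invariance, only the eigenvalues $g_1,\dots,g_N$ of $B^\dagger B$ matter. We write $\Delta(x)=\prod_{i<j}(x_i-x_j)$ and consider two kinds of contacts, each with a function $\omega$ on $\R$ and a sequence $\mu_h$ indexed by integers.

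\emph{Gaussian contacts.} The entries of $B$ are independent centered complex Gaussians of variance $1/n$. We put
\begin{equation}
\omega(t)=\mathbf 1_{t<1}\frac{(1-t)^{N-1}}{(N-1)!},\qquad \mu_h=\frac1{(h+N)!}\quad(h\ge-N).
\end{equation}

\emph{Tunnel contacts.} Given distinct $\nu_1,\dots,\nu_N\ge0$, the $g_i$ lie in $(0,1)$ and have density proportional to
\begin{equation}
\bigl|\Delta(g)\det[(1-g_i)^{\nu_q}]\bigr|\prod_{i=1}^Ng_i^{M-N}e^{-ng_i}.
\label{contacts}
\end{equation}
We put
\begin{equation}
\omega(t)=\mathbf 1_{0<t<1}\sum_{q=1}^N\frac{t^{\nu_q}}{\prod_{r\ne q}(\nu_r-\nu_q)},\qquad
\mu_h=\frac1{h!\prod_q(h+\nu_q+1)}\quad(h\ge0).
\end{equation}

The product inside the absolute value in Eq.~(\ref{contacts}) has constant sign. This law is modeled on the singular values of products of truncated unitary matrices~\cite{KKS}, and will let us prescribe the strength of each contact as $M\to\infty$. Gaussian contacts also have the density (\ref{contacts}), with $\nu_q=q-1$ and $g_i\in(0,\infty)$. In both cases
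\begin{equation}
\int\omega(t)e^{nt}\,dt=\sum_h\mu_hn^h .
\label{laplace}
\end{equation}

Let $\Pi_j(h)$ be the orthogonal polynomials for the weight $\mu_hn^h$, with leading coefficient $(-n)^{-j}$. For Gaussian contacts these are the Charlier polynomials $C_j(h+N)$ of parameter $n$. With $\varphi(x)=e^{-nx^2/2}$ and $\vartheta=x\,d/dx$, we define
\begin{equation}
e_j=\Pi_j(\vartheta)\varphi,\qquad o_j=\Pi_j(\vartheta)(x\varphi),\qquad r_j=\sqrt{2\pi/n}\sum_h\mu_hn^h\Pi_j(h)^2 ,
\end{equation}
\begin{equation}
K_L(x,y)=\sum_{j=0}^{L-1}\frac{o_j(x)e_j(y)-e_j(x)o_j(y)}{r_j}.
\label{K}
\end{equation}
The ratios $e_j/\varphi$ and $o_j/\varphi$ are even and odd monic polynomials, of degrees $2j$ and $2j+1$.

We record each conjugate pair by its member in the upper half-plane $\C_+$. Correlation functions are taken with respect to length on $\R$ and area on $\C_+$. For $x,y\in\R$ and $z\in\C_+$, let
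\begin{equation}
\varepsilon(x,y)=\sgn(x-y)\,\omega(xy),\qquad
\cE f(x)=\int_\R\varepsilon(x,y)f(y)\,dy,\qquad
\cE f(z)=-2i\,\omega(|z|^2)f(\bar z).
\label{eps}
\end{equation}
We set $\varepsilon=0$ if either argument is not real. On a function of two variables, $\cE_1$ and $\cE_2$ act on the first and second variable.

\begin{theorem}
\label{finite}
Let $M\ge N\ge1$, and let $H$ be a GUE scatterer with Gaussian or tunnel contacts. The probability density for the poles to be $x_1>\dots>x_{2l}$ and the unordered pairs $z_1,\bar z_1,\dots,z_{M-l},\bar z_{M-l}$ is
\begin{equation}
\frac{2^{M-l}}{r_0\cdots r_{M-1}}\,|\Delta(\zeta)|\prod_{j=1}^{2M}\varphi(\zeta_j)\;\Pf[\varepsilon(x_i,x_j)]\prod_{j=1}^{M-l}\omega(|z_j|^2).
\label{density}
\end{equation}
Their correlation functions at $y_1,\dots,y_k\in\R\cup\C_+$ are, with $K=K_M$,
\begin{equation}
\rho_k(y_1,\dots,y_k)=\Pf\begin{bmatrix}K(y_i,y_j)&\cE_2K(y_i,y_j)\\[2pt] \cE_1K(y_i,y_j)&\cE_1\cE_2K(y_i,y_j)-\varepsilon(y_i,y_j)\end{bmatrix}_{i,j=1}^k .
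\label{pf}
\end{equation}
\end{theorem}

For one lead, Eq.~(\ref{density}) is Kozhan's density, with the Pfaffian enforcing his interlacing conditions. If $\omega$ is replaced by $1$ on real pairs, one recognizes the structure of the real Ginibre ensemble, and the passage from Eq.~(\ref{density}) to Eq.~(\ref{pf}) follows the method developed there~\cite{FN,BS}. The new step is Eq.~(\ref{density}) for several leads. The poles then no longer determine the scatterer up to unitary equivalence, so we compare moments instead of changing variables.

\emph{Proof.} Let $\mathsf P_n$ be the law of the coefficients of $p$. Let $\mathsf Q_n$ be the measure on these coefficients defined by Eq.~(\ref{density}), which a priori is signed. Appendix~\ref{appA} shows that $\mathsf Q_n$ has total mass one, has the correlation functions (\ref{pf}), and satisfies for every $m\ge1$
\begin{equation}
\Delta(x)\prod_{i=1}^{2m}\varphi(x_i)\;\E\prod_{i=1}^{2m}p(x_i)=\mathrm{const}\cdot\Pf[K_{M+m}(x_i,x_j)]_{i,j=1}^{2m}.
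\label{avg}
\end{equation}
Appendix~\ref{appB} shows that $\mathsf P_n$ also satisfies Eq.~(\ref{avg}). The constants agree, because the coefficient of $\prod_ix_i^{2M}$ in both averages is one. Hence $\mathsf P_n$ and $\mathsf Q_n$ have the same moments, for every $n>0$.

Consider the following polynomial in the coefficients of $p$:
\begin{equation}
\Lambda=\sum_j\zeta_j^2=\tr H^2+2\sum_ig_i-2M .
\label{Lambda}
\end{equation}
The second equality holds because $p$ is the characteristic polynomial of $\left(\begin{smallmatrix}H&BB^\dagger-1\\1&0\end{smallmatrix}\right)$. It follows that $\mathsf P_n=e^{-n\Lambda/2}\mathsf P/Z(n)$ and $\mathsf Q_n=e^{-n\Lambda/2}\mathsf Q/\tilde Z(n)$, where $\mathsf P$ and $\mathsf Q$ do not depend on $n$. The two means of $\Lambda$ are equal, so $Z/\tilde Z$ is constant, and we may take it to be one. For every polynomial $F$ we then have
\begin{equation}
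\int Fe^{-n\Lambda/2}\,d(\mathsf P-\mathsf Q)=0\qquad\text{for all }n>0 .
\end{equation}
On both supports, $\Lambda$ is bounded below and the sets $\{\Lambda\le c\}$ are bounded. For $\mathsf P$ this follows from Eq.~(\ref{Lambda}). For $\mathsf Q$ it holds because the nonreal roots lie in the unit disc. Uniqueness of the Laplace transform gives $\int_{\Lambda\le c}F\,d(\mathsf P-\mathsf Q)=0$ for all $c$ and $F$, and the Weierstrass theorem gives $\mathsf P=\mathsf Q$. \hfill$\square$

\section{Edge rescaling and universality}
\label{secuniv}

We now allow non-Gaussian scatterers, with ($\beta=1$) or without ($\beta=2$) time-reversal symmetry. Let $H_0$ be a Hermitian matrix such that the entries of $\sqrt MH_0$ on and above the diagonal are independent, centered, of variance one, and have fixed subgaussian laws. For $\beta=1$ they are real and identically distributed. For $\beta=2$ the diagonal entries are identically distributed, and the real and imaginary parts of the other entries are independent and identically distributed. Let $B_0$ be an independent $M\times N$ matrix whose entries are independent copies of $(H_0)_{12}$.

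We fix $N$, a real number $s$ and a real matrix $W=\diag(w_1,\dots,w_N)$, and take
\begin{equation}
n=M+sM^{1/3},\quad\delta=n^{-1/3},\quad H=\sqrt{M/n}\,H_0,\quad B=B_0\Gamma,\quad \frac2\delta(1-\Gamma)\to W .
\label{scaling}
\end{equation}
The $N\times N$ matrix $\Gamma$ may be random, and the last limit is then in probability. The semicircle ends at $2-s\delta^2+o(\delta^2)$, so $s$ is the detuning between the spectrum edge and the band edge. Contact $q$ is ideal if $w_q=0$ and undercoupled if $w_q>0$. Near the upper edge we write
\begin{equation}
\zeta=e^{\delta\kappa},\qquad E\simeq2+\delta^2\kappa^2 .
\end{equation}
Bound states have $\kappa>0$ and virtual states have $\kappa<0$. Inside the band, $\kappa\simeq i(\pi\alpha)^{1/3}$ in terms of the variable of Ref.~\onlinecite{AFMP}. The lower edge is obtained by changing the sign of $H$.

Let $a_1>a_2>\cdots$ be the Airy$_\beta$ point process. Let $v_j$ be independent standard Gaussian vectors in $\R^N$ ($\beta=1$) or $\C^N$ ($\beta=2$), independent of the $a_j$. We define
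\begin{equation}
\cG^T(z)=-\sqrt{iT}+\sum_{a_j>-T^3}v_jv_j^\dagger\Bigl(\frac1{z-a_j}-\frac1{iT-a_j}\Bigr).
\label{GT}
\end{equation}

\begin{theorem}
\label{univ}
Let $\beta\in\{1,2\}$. As $T\to\infty$, $\cG^T$ converges in probability to a meromorphic matrix function $\cG$. Under the assumptions of this section, the poles in the variable $\kappa$ converge in law, as a point process on $\C$, to the set $\cZ_\beta(s,W)$ of solutions of
\begin{equation}
\det\bigl[\kappa+W-\cG(s+\kappa^2)\bigr]=0 .
\label{secular}
\end{equation}
Near a point where $s+\kappa^2=a_j$, the determinant is understood to be multiplied by $s+\kappa^2-a_j$. The law of $\cZ_\beta(s,W)$ is continuous in $W$.
\end{theorem}

The function $\cG$ is a matrix version of the Airy--Green function of Bykhovskaya, Gorin and Sodin~\cite{BGS}. The proof, given in Appendix~\ref{appD}, follows their approach and that of Aizenman and Warzel~\cite{AW}. It also covers leads attached directly to $N$ sites of a Wigner matrix of size $M+N$, for which $W=0$.

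\section{Exact edge correlations in the unitary class}

For $w_1,\dots,w_N\ge0$ we define
\begin{align}
A_y(\kappa)&=\prod_{q=1}^N(w_q-\partial_y)\Bigl[e^{-y\kappa-2\kappa^3/3}\Ai(y+\kappa^2)\Bigr],\label{A}\\
\cK(\kappa,\kappa')&=\int_s^\infty\bigl[A_y(\kappa)\,\partial_yA_y(\kappa')-\partial_yA_y(\kappa)\,A_y(\kappa')\bigr]dy,\label{Kedge}\\
\Omega(t)&=\mathbf 1_{t<0}\sum_{q=1}^N\frac{e^{w_q^2t}}{\prod_{r\ne q}(w_r^2-w_q^2)} .\label{Omega}
\end{align}
The last expression is a divided difference and extends continuously to coinciding $w_q$. For ideal contacts, $\Omega(t)=\mathbf 1_{t<0}|t|^{N-1}/(N-1)!$. A weight of the same form appears in the bulk~\cite{FK}.

\begin{theorem}
\label{edge}
Let $\beta=2$, $N\ge1$, $s\in\R$ and $w_1,\dots,w_N\ge0$. All correlation functions of $\cZ_2(s,W)$ on $\R\cup\C_+$ are given by Eq.~(\ref{pf}) with $K=\cK$, after the replacements
\begin{equation}
\omega(xy)\to\Omega(x+y),\qquad\omega(|z|^2)\to\Omega(2\,\mathrm{Re}\,z)
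\end{equation}
in Eq.~(\ref{eps}). If all $w_q>0$, the integrals defining the kernel converge absolutely. If some $w_q=0$, they are to be read as their limits from $w_q>0$, which are given by Eqs.~(\ref{JL})--(\ref{JJ}).
\end{theorem}

\emph{Proof.} Suppose first that the $w_q$ are positive and distinct. Take a GUE scatterer with tunnel contacts and $\nu_q=w_q^2/\delta$. Appendix~\ref{appC} shows that the numbers $(1-g_q)/\delta$, suitably ordered, tend to $w_q$ in probability. We can realize these contacts as $B=B_0\Gamma$, with Gaussian $B_0$ and $\Gamma=(B_0^\dagger B_0)^{-1/2}\diag(\sqrt{g_q})$. Since $B_0^\dagger B_0-1$ is of order $M^{-1/2}$, Eq.~(\ref{scaling}) holds, and the poles converge to $\cZ_2(s,W)$ by Theorem~\ref{univ}.

Appendix~\ref{appC} also shows that the rescaled matrix kernel of Theorem~\ref{finite} converges to the stated one, uniformly on bounded sets. On such a set Hadamard's inequality gives $|\rho_k|\le(Ck)^{k/2}$. The inclusion--exclusion series therefore converge uniformly, and the restricted processes converge in total variation to a process with the limiting correlation functions. This proves the theorem for distinct positive $w_q$.

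The limiting matrix kernel is continuous on $\{w_q\ge0\}$, uniformly on bounded sets of its arguments (Appendix~\ref{appC}). The same argument and the continuity statement of Theorem~\ref{univ} give the remaining cases. \hfill$\square$

Let us describe what the formula contains. For resonances, no integral over the real axis is needed. Their density is
\begin{equation}
\rho_1(\kappa)=4\,\Omega(2\,\mathrm{Re}\,\kappa)\;\mathrm{Im}\int_s^\infty A_y(\kappa)\,\overline{\partial_yA_y(\kappa)}\,dy,\qquad\kappa\in\C_+ ,
\label{rho1}
\end{equation}
which gives the joint distribution of positions and widths at threshold. Their $k$-point function is $\prod_j[-2i\,\Omega(2\,\mathrm{Re}\,\kappa_j)]$ times the Pfaffian of $\cK$ at the points $\kappa_1,\bar\kappa_1,\dots,\kappa_k,\bar\kappa_k$.

When all $w_q\to\infty$, the contacts close. Dividing Eq.~(\ref{secular}) by $\det W$ and using Hurwitz's theorem, we see that the poles tend to the solutions of $s+\kappa^2=a_j$. The process $\cZ_2(s,W)$ is thus a deformation of the Airy process into the complex plane.

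The bound states provide an independent check. With $\hat A$ defined in Eq.~(\ref{Ahat}), the relations $\partial_\kappa A=-\partial_y^2A$ and $\partial_\kappa\hat A=\partial_y^2\hat A$ turn their density into
\begin{equation}
\rho_1(\kappa)=-\partial_\kappa\int_s^\infty(y-s)A_y(\kappa)\hat A_y(\kappa)\,dy,\qquad\kappa>0 .
\end{equation}
At $\kappa=0$ the integral is the trace over $(s,\infty)$ of the kernel of a critically spiked GUE~\cite{BBP,Pe}. This is as expected, since the number of bound states above the band equals the number of eigenvalues of $H+BB^\dagger$ above $2$.

\section{Summary and conclusions}

For a GUE scatterer with Gaussian or tunnel contacts, the poles of the scattering matrix can be described exactly without the wide band approximation, for any $M\ge N$. Near a band edge and for fixed $N$, they converge to a process which is shared by all the complex Wigner scatterers of Sec.~\ref{secuniv}. For ideal or undercoupled contacts this process is Pfaffian, with the kernel (\ref{Kedge}). It plays at the edge the role that the determinantal process of Ref.~\onlinecite{FK} plays in the bulk, and it gives a precise form, for poles, to the edge universality proposed in Ref.~\onlinecite{AFMP}.

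Three questions remain. With time-reversal symmetry, we know the limit only through Eq.~(\ref{secular}). For overcoupled contacts, our kernel has an analytic continuation, but we have not proved that it describes the poles. Finally, the thermopower depends on the zeros of the transmission amplitude as well as on its poles, and we do not know their joint law.

\appendix

\section{Properties of the Pfaffian measure}
\label{appA}

\subsection{Skew-orthogonality}

We introduce the antisymmetric form
\begin{align}
\langle f,g\rangle&=\iint\varepsilon(x,y)f(x)g(y)\,dx\,dy-2i\int_{\C_+}\omega(|z|^2)\bigl[f(z)g(\bar z)-f(\bar z)g(z)\bigr]d^2z\nonumber\\
&=\int dt\,\omega(t)\int d\lambda\,\frac{f(x)g(y)-f(y)g(x)}{x-y}.
\label{skew}
\end{align}
In the second line $x,y$ are the roots of $\zeta^2-\lambda\zeta+t$. We used $d\lambda\,dt=|x-y|\,dx\,dy$ for real roots and $d\lambda\,dt=4\,\mathrm{Im}\,z\,d^2z$ for conjugate roots. The substitution $\lambda\to-\lambda$ shows that the form vanishes when $f$ and $g$ have the same parity.

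Take $f(x)=ux\,\varphi(ux)$ and $g(x)=\varphi(u'x)$, with $u,u'>0$. For $t<0$, the map $x\mapsto\lambda=x+t/x$ sends each real half-line onto $\R$, and $d\lambda=(x-y)\,dx/x$. The inner integral in Eq.~(\ref{skew}) is then
\begin{equation}
u\int_\R\exp\Bigl[-\frac n2\Bigl(u^2x^2+\frac{u'^2t^2}{x^2}\Bigr)\Bigr]dx=\sqrt{2\pi/n}\;e^{nuu't}.
\end{equation}
The integrand in Eq.~(\ref{skew}) is entire in $(\lambda,t)$, with Gaussian decay in real $\lambda$ locally uniformly in $t$. The right side therefore gives the inner integral for every $t$. By Eq.~(\ref{laplace}),
\begin{equation}
\langle f,g\rangle=\sqrt{2\pi/n}\sum_h\mu_h(nuu')^h .
\end{equation}
Applying $\Pi_j(u\partial_u)\Pi_l(u'\partial_{u'})$ at $u=u'=1$, we find that $\langle o_j,e_l\rangle$ equals $r_j$ if $j=l$ and vanishes otherwise.

\subsection{Averages and correlation functions}

Let $f_1,\dots,f_{2L}$ be the functions $o_{L-1},e_{L-1},\dots,o_0,e_0$. With Grassmann variables $\theta_a$, put $\chi(x)=\sum_a\theta_af_a(x)$. Then
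\begin{equation}
\chi(y_1)\cdots\chi(y_{2L})=\Delta(y)\prod_b\varphi(y_b)\;\theta_1\cdots\theta_{2L}.
\label{top}
\end{equation}
By skew-orthogonality, the Gaussian weight $e^{\langle\chi,\chi\rangle/2}$ has integral $r_0\cdots r_{L-1}$, and the covariance of $\chi$ is $K_L$.

Take $L=M+m$ and integrate $\chi(x_1)\cdots\chi(x_{2m})e^{\langle\chi,\chi\rangle/2}$. Only the term of order $M$ in the exponential contributes. In that term the sum over pairings of the real points produces the Pfaffian in Eq.~(\ref{density}), and each conjugate pair carries $-2i(z-\bar z)=2|z-\bar z|$. We use Eq.~(\ref{top}) with $\Delta(x,\zeta)=\Delta(x)\Delta(\zeta)\prod_ip(x_i)$, and compare with Wick's theorem. The result is Eq.~(\ref{avg}) for $\mathsf Q_n$, with constant $r_M\cdots r_{M+m-1}$. The case $m=0$ shows that the total mass is one.

Now take $L=M$ and a bounded test function $\tau$ on $\R\cup\C_+$. The mean of $\prod(1+\tau)$ over the points is obtained by replacing $\chi$ by $(1+\tau)\chi$ on $\R\cup\C_+$. This adds
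\begin{equation}
\int\tau\,\chi\,\cE\chi+\frac12\iint\tau(x)\tau(y)\varepsilon(x,y)\chi(x)\chi(y)
\end{equation}
to the exponent. The exponential of the second term is the Wick average of $\exp\int\tau\chi\eta$ over an auxiliary anticommuting field $\eta$ of covariance $-\varepsilon$. Expanding in $\tau$, we see that $\rho_k$ is the average of $\prod_i\chi(y_i)(\cE\chi+\eta)(y_i)$. Wick's theorem gives Eq.~(\ref{pf}).

\section{Averages of characteristic polynomials of the scatterer}
\label{appB}

In this appendix we prove Eq.~(\ref{avg}) for $\mathsf P_n$. We put $k=2m$. The symbol $\propto$ omits nonzero factors which do not depend on the displayed variables.

\subsection{Average over the contacts}

Let $D=1-n^{-1}\partial_r$. The Charlier polynomials are $C_j(h)=D^jr^h|_{r=1}$. They are orthogonal for the weight $n^h/h!$, with squared norms $e^nj!\,n^{-j}$. We define monic polynomials $\pi_j$ by $\Pi_j(h)=\pi_j(D)r^h|_{r=1}$, so that the coefficients of $\pi_j$ are those of $\Pi_j$ in the Charlier basis. We claim that, for $j\ge N$,
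\begin{equation}
\tau^{j-N}\ \text{divides}\ \pi_j(\tau),\qquad\int\pi_j(g)(1-g)^{\nu_q}e^{-ng}\,dg=0\quad(1\le q\le N),
\label{pi}
\end{equation}
where the integral runs over the range of the $g_i$.

For Gaussian contacts, the relation $C_j(h+1)=C_j(h)-(j/n)C_{j-1}(h)$ gives $\pi_j(\tau)e^{-n\tau}=(-\partial_\tau/n)^N(\tau^je^{-n\tau})$. The claim follows by integration by parts.

For tunnel contacts, $\Pi_j$ is orthogonal to $\prod_q(h+\nu_q+1)$ times any polynomial of degree less than $j-N$. Hence it is a combination of $C_{j-N},\dots,C_j$, which is the first assertion. It is also orthogonal to $\prod_{r\ne q}(h+\nu_r+1)$, so that
\begin{equation}
0=\sum_h\frac{n^h\Pi_j(h)}{h!\,(h+\nu_q+1)}=\int_0^1t^{\nu_q}\pi_j(1-t)e^{nt}\,dt .
\end{equation}
This is the second assertion.

Set $g_l=0$ for $N<l\le M$. We deduce that
\begin{equation}
\Delta(\tau)\;\E\prod_{i=1}^k\prod_{l=1}^M(\tau_i-g_l)\propto\det[\pi_{M+j-1}(\tau_i)]_{i,j=1}^k .
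\label{gavg}
\end{equation}
Indeed, multiply the integrand on the left by the factor $\Delta(g)\prod_ig_i^{M-N}$ of Eq.~(\ref{contacts}). The result is the determinant of the monomials of degrees $M-N,\dots,M+k-1$ at the points $\tau_1,\dots,\tau_k,g_1,\dots,g_N$. We may replace the last $k$ monomials by $\pi_M,\dots,\pi_{M+k-1}$. After integration over the $g_i$, the determinant is block triangular by Eq.~(\ref{pi}).

\subsection{Average over the Hamiltonian}

We write each $p(x_i)$ as an integral over a pair $\bar\psi_i,\psi_i$ of Grassmann vectors of length $M$. Put $X=\diag(x_i)$ and $Y_{ij}=\bar\psi_i\psi_j$. The Gaussian average over $H$ gives
\begin{equation}
\E_H\prod_ip(x_i)=\int d\psi\;e^{\sum_i\bar\psi_i(1-BB^\dagger)\psi_i}F(Y),\qquad F(Y)=\exp\Bigl[\tr X^2Y-\frac{\tr(XY)^2}{2n}\Bigr].
\end{equation}
For any power series $F$, this integral equals $\prod_{l=1}^M\det(1-g_l+\partial_Y)F$ at $Y=0$. This is immediate for exponentials of linear forms in $Y$, and follows in general by differentiation. The substitution $Y=n(1-R)$ completes the square:
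\begin{equation}
\prod_i\varphi(x_i)\;\E_H\prod_ip(x_i)=\mathcal D\,e^{-n\tr(XR)^2/2}\Big|_{R=1},\qquad\mathcal D=\prod_{l=1}^M\det(1-g_l-n^{-1}\partial_R).
\label{dual}
\end{equation}

We now expand in characters, as is done for the two-matrix model with an $ABAB$ interaction~\cite{KZ}. Write $e^{-n\tr(XR)^2/2}=\sum_\lambda c_\lambda s_\lambda(XR)$, degree by degree in $x$. Here $s_\lambda(X)=\det[x_j^{h_i}]/\Delta(x)$ with $h_i=\lambda_i+k-i$, and $s_\lambda(1)\propto\Delta(h)$. Applying $\mathcal D$ at $R=1$ is invariant under unitary conjugation of $R$. By Schur orthogonality we may therefore replace $s_\lambda(XR)$ by $s_\lambda(X)s_\lambda(R)/s_\lambda(1)$.

Harish-Chandra's formula~\cite{HC} states that an invariant operator $P(\partial_R)$ with constant coefficients acts on invariant functions as $\Delta(r)^{-1}P(\diag\partial_{r_i})\Delta(r)$, where the $r_i$ are the eigenvalues of $R$. Thus, with $D_i=1-n^{-1}\partial_{r_i}$,
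\begin{equation}
\mathcal Ds_\lambda(R)=\Delta(r)^{-1}\prod_{i,l}(D_i-g_l)\,\det[r_j^{h_i}] .
\end{equation}
For an antisymmetric polynomial $G$, the value of $G/\Delta$ at $r=(1,\dots,1)$ is proportional to that of $\Delta(D)G$. Equation~(\ref{gavg}) with $\tau_i=D_i$ therefore gives $\E\,\mathcal Ds_\lambda(1)\propto\det[\Pi_{M+j-1}(h_i)]$. Since $\sum_\lambda c_\lambda s_\lambda(X)=\prod_i\varphi(x_i)$, Eq.~(\ref{dual}) becomes
\begin{equation}
\Delta(x)\prod_i\varphi(x_i)\;\E\prod_ip(x_i)\propto\mathcal T(\vartheta_1,\dots,\vartheta_k)\Bigl[\Delta(x)\prod_i\varphi(x_i)\Bigr],\qquad
\mathcal T(h)=\frac{\det[\Pi_{M+j-1}(h_i)]}{\Delta(h)},
\label{T}
\end{equation}
where $\vartheta_i=x_i\partial_{x_i}$.

\subsection{Pfaffian form}

Let $\mathcal C_L(h,h')=\sum_{j<L}\Pi_j(h)\Pi_j(h')/r_j$ and $(1+x)\varphi(x)=\sum_hb_hx^h$. Then
\begin{equation}
K_L(x,y)=\sum_{h\ \mathrm{odd}}\ \sum_{h'\ \mathrm{even}}b_hb_{h'}\,\mathcal C_L(h,h')\,(x^hy^{h'}-x^{h'}y^h).
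\end{equation}
A monomial can occur in $\Pf[K_L(x_i,x_j)]$ only if it has $m$ odd exponents $h_i$ and $m$ even exponents $h_i'$. Its coefficient is then $\pm\det[\mathcal C_L(h_i,h'_j)]\prod_ib_{h_i}b_{h'_i}$, with a sign independent of $L$.

Consider $M$ points $y_l$ with the weight $\Delta(y)^2\prod_l\mu_{y_l}n^{y_l}$. The mean of $\prod_{i,l}(h_i-y_l)(h_i'-y_l)$ has two classical expressions~\cite{BH,AV}. It is proportional to $\mathcal T(h,h')$, and also to $\det[\mathcal C_{M+m}(h_i,h_j')]/(\Delta(h)\Delta(h'))$. They follow by expanding $\Delta(h,h',y)\Delta(y)$ and $\Delta(h,y)\Delta(h',y)$ in the $\Pi_j$ and summing over $y$. As $\det[\mathcal C_m(h_i,h'_j)]\propto\Delta(h)\Delta(h')$, we obtain
\begin{equation}
\det[\mathcal C_{M+m}(h_i,h'_j)]\propto\mathcal T(h,h')\det[\mathcal C_m(h_i,h'_j)] .
\end{equation}
Comparing coefficients gives $\Pf[K_{M+m}]\propto\mathcal T(\vartheta)\Pf[K_m]$. Finally $\Pf[K_m(x_i,x_j)]\propto\Delta(x)\prod_i\varphi(x_i)$, by Eq.~(\ref{top}) with $L=m$. Equation~(\ref{T}) is therefore Eq.~(\ref{avg}).

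\section{Edge limit of the kernel}
\label{appC}

In the first two subsections the contacts are tunnel contacts with $\nu_q=w_q^2/\delta$, and the $w_q$ are positive and distinct. Then
\begin{equation}
\omega(e^{\delta t})=\delta^{N-1}\Omega(t).
\label{omegascale}
\end{equation}
We call an index $j\le M$ \emph{high} if $j\ge n-n^{3/5}$, and \emph{low} otherwise. We put $y=(n-j)\delta$. The constants $C,c>0$ do not depend on $n$ or $j$.

\subsection{Contacts and norms}

For high $j$, let $d_q$ be independent random variables such that $g=1-\delta d_q$ has density proportional to $g^{j-N}(1-g)^{\nu_q}e^{-ng}$ on $(0,1)$. The logarithm of the density of $d_q$ is concave, and $\delta$ times its derivative is
\begin{equation}
\frac{w_q^2}d-\frac{j-N}n\,\frac d{1-\delta d}+(n-j+N)\delta^2\ \longrightarrow\ \frac{w_q^2}d-d .
\end{equation}
Hence $d_q\to w_q$ with all moments, uniformly in high $j$.

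Expand the determinant in Eq.~(\ref{contacts}). The mean of a bounded symmetric function $F$ of the $(1-g_i)/\delta$ becomes $\E[F(d)\Delta(d)]/\E\,\Delta(d)$, with $j=M$. These variables thus converge in probability, as a set, to $\{w_q\}$.

Next write $\pi_j(1+\delta\xi)=(1+\delta\xi)^{j-N}\delta^Nc_j(\xi)$, where $c_j$ is monic of degree $N$. By Eq.~(\ref{pi}), $\E\,c_j(-d_q)=0$ for each $q$. This linear system for the coefficients tends to an invertible Vandermonde system. Therefore, uniformly in high $j$,
\begin{equation}
c_j(\xi)\to\prod_q(\xi+w_q).
\end{equation}
To compute $r_j$, we pair $\Pi_j$ with $(-n)^{-N}C_{j-N}(h)\prod_q(h+\nu_q+1)$, which has the same leading term. This gives
\begin{equation}
r_j=\sqrt{2\pi/n}\;(-\delta)^Nc_j(-1/\delta)\;e^n(j-N)!\,n^{-j}.
\end{equation}
The middle factor tends to one. By Stirling's formula, $1/r_j\le Cn^N$ for high $j$, and $1/r_j\sim n^N/2\pi$ for bounded $y$.

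Crude bounds suffice for low $j$. Let $\|\cdot\|$ and $\|\cdot\|_\mu$ be the norms for the weights $n^h/h!$ and $\mu_hn^h$. If $\deg P\le M$, the Charlier recurrence gives $\sum_hhP(h)^2n^h/h!\le Cn\|P\|^2$. Jensen's inequality for the convex decreasing function $1/\prod_q(h+\nu_q+1)$ then gives
\begin{equation}
(Cn)^{-N}\|P\|^2\le\|P\|_\mu^2\le\|P\|^2 .
\end{equation}
Each of $C_j$ and $\Pi_j$ minimizes its own norm for the given leading term. Hence $\|\Pi_j\|^2\le(Cn)^N\|C_j\|^2$ and $\|\Pi_j\|_\mu^2\ge(Cn)^{-N}\|C_j\|^2$. Since $\|C_j\|$ decreases for $j\le n$, the coefficients of $\pi_j$ are at most $n^C$. Moreover
\begin{equation}
1/r_j\le n^C\,n^je^{-n}/j!\le n^Ce^{-n^{1/5}/2}\qquad(j\ \text{low}).
\label{low}
\end{equation}

\subsection{Asymptotics of the functions}

We have $\Pi_j(\vartheta)f(x)=\pi_j(D)f(rx)|_{r=1}$. The Fourier representation of $\varphi$ therefore gives
\begin{equation}
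e_j(x)=\sqrt{2\pi n}\int\frac{dz}{2\pi i}\,e^{nz^2/2-nxz}\,\pi_j(1+xz)
\label{contour}
\end{equation}
along any upward vertical line. The same formula with an extra factor $z$ gives $o_j$. We write $e^{nz^2/2-nxz}(1+xz)^n=e^\Psi$, where
\begin{equation}
\Psi=\tfrac n2(1-x^2)z^2+n\,\ell(xz),\qquad\ell(t)=\ln(1+t)-t+\tfrac12t^2 .
\end{equation}
For $0\le a\le\frac12$ and real $b$,
\begin{equation}
\mathrm{Re}\,\ell(a+ib)\le\frac{a^3}3-\frac{b^2}2\Bigl[1-\frac1{(1+a)^2}\Bigr]\le\frac{a^3}3-\frac{ab^2}2 .
\label{ell}
\end{equation}

Let $x=e^{\delta\kappa}$ with complex $|\kappa|\le R$. We rotate the contour to $xz=\delta\xi$, with $\xi=L+iv$ and $L=4R+2$. Then $\Psi\to\xi^3/3-\kappa\xi^2$, and Eq.~(\ref{ell}) gives $\mathrm{Re}\,\Psi\le C-v^2$. The remaining factor $(1+\delta\xi)^{j-N-n}$ tends to $e^{-y\xi}$ and is bounded by $Ce^{C|\xi|-cy}$. The Airy integral shows that
\begin{equation}
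A_y(\kappa)=\int\frac{d\xi}{2\pi i}\,e^{\xi^3/3-\kappa\xi^2-y\xi}\prod_q(\xi+w_q).
\label{Acontour}
\end{equation}
Dominated convergence now gives, uniformly for bounded $\kappa$ and $y$,
\begin{equation}
\frac{e_j(x)}{\sqrt{2\pi n}\,\delta^{N+1}}\to A_y(\kappa),\qquad\frac{o_j(x)}{\sqrt{2\pi n}\,\delta^{N+2}}\to-\partial_yA_y(\kappa).
\label{limits}
\end{equation}
Both left sides are bounded by $Ce^{-cy}$ for all high $j$.

The operator $\cE$ also involves all real $\kappa\le0$. There we take $z=\delta(L+iv)$ with $0<L<\min_qw_q$. By Eq.~(\ref{ell}) and $1-x^2\le2\delta|\kappa|$,
\begin{equation}
\mathrm{Re}\,\Psi\le L^2|\kappa|+\frac{L^3}3-\frac{v^2}2\Bigl(\frac{1-x^2}\delta+x^3L\Bigr)\le L^2|\kappa|+C-cv^2 .
\end{equation}
The left sides of Eq.~(\ref{limits}) are thus at most $Ce^{L^2|\kappa|-cxy}$, whereas $\Omega(t)\le Ce^{-|t|\min_qw_q^2}$. Their integrals against $\Omega$ converge to those of the limits, and are bounded by $C(e^{-cy}+e^{-c/\delta})$. The second term accounts for $x<1/2$. For low $j$ the same bounds hold up to a factor $n^C$, so these indices are negligible by Eq.~(\ref{low}).

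The sum (\ref{K}) is therefore a dominated Riemann sum in $y$, with mesh $\delta$ and lower end tending to $s$. We obtain $\delta^{N+1}K_M\to\cK$, together with the corresponding limits of its transforms. By Eq.~(\ref{omegascale}), each $\cE$ contributes $\delta^N$ at a real point and $\delta^{N-1}$ at a nonreal point, while $\varepsilon$ contributes $\delta^{N-1}$. The Pfaffian (\ref{pf}) acquires a factor $\delta^{-1}$ for each real point and $\delta^{-2}$ for each nonreal point. These factors cancel against the Jacobian of $\zeta=e^{\delta\kappa}$.

\subsection{Coinciding and ideal contacts}

At a real point $\kappa$, the limiting operator is $\cE=\mathcal J-\mathcal L$, where
\begin{equation}
\mathcal Jf(\kappa)=\int_{-\infty}^{-\kappa}\Omega(\kappa+\kappa')f(\kappa')\,d\kappa',\qquad
\mathcal Lf(\kappa)=2\int_\kappa^{|\kappa|}\Omega(\kappa+\kappa')f(\kappa')\,d\kappa' .
\label{JL}
\end{equation}
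The operator $\mathcal L$ involves a bounded interval and is continuous in $W$. To treat $\mathcal J$, suppose that all $w_q>0$. Equation~(\ref{Acontour}) gives $|A_y(\kappa)|+|\partial_yA_y(\kappa)|\le C_Le^{L^2|\kappa|-Ly}$ for $\kappa\le0$ and every $L>0$, so all integrals converge absolutely.

We deform the contour in Eq.~(\ref{Acontour}) to the rays $\arg\xi=\pm\pi/3$ and use $\int\Omega(t)e^{-t\xi^2}dt=1/\prod_q(w_q^2-\xi^2)$. This gives
\begin{equation}
\mathcal JA_y(\kappa)=\hat A_y(\kappa):=\int\frac{d\xi}{2\pi i}\,\frac{e^{\xi^3/3+\kappa\xi^2-y\xi}}{\prod_q(w_q-\xi)},
\label{Ahat}
\end{equation}
where the contour runs from $\infty e^{-i\pi/3}$ to $\infty e^{i\pi/3}$ and passes to the left of all $w_q$. This function is analytic in $W$. A single $\mathcal J$ acts on $\cK$ by replacing the corresponding $A$ by $\hat A$ in Eq.~(\ref{Kedge}). The result is continuous up to $w_q=0$, since $A_y$ decays faster than any exponential in $y$ and $\hat A_y$ grows at most exponentially.

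For the double transform, we take both contours in the right half-plane, integrate over $y$, and symmetrize in the two variables:
\begin{equation}
\mathcal J_1\mathcal J_2\cK(\kappa,\kappa')=\iint\frac{d\xi\,d\eta}{(2\pi i)^2}\,
\frac{(\xi-\eta)\bigl(e^{\kappa\xi^2+\kappa'\eta^2}-e^{\kappa\eta^2+\kappa'\xi^2}\bigr)}{2(\xi+\eta)}\,
\frac{e^{(\xi^3+\eta^3)/3-s(\xi+\eta)}}{\prod_q(w_q-\xi)(w_q-\eta)} .
\label{JJ}
\end{equation}
The first fraction is entire, because its numerator vanishes at $\xi=-\eta$. Both contours can thus be moved to pass to the left of the origin. Equation~(\ref{JJ}) is then continuous on $\{w_q\ge0\}$, uniformly for bounded $\kappa$ and $\kappa'$.

\section{Wigner scatterers}
\label{appD}

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $u_j$ be the eigenvalues and normalized eigenvectors of $H_0$, and put $a_j^M=M^{2/3}(\lambda_j-2)$. We use three published facts about the ensembles of Sec.~\ref{secuniv}.

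(i) For each $J$, $(a_1^M,\dots,a_J^M)$ converges in law to $(a_1,\dots,a_J)$~\cite{LY}.

(ii) $\max_{i,j}|u_j(i)|\to0$ in probability (Theorem 2.3 of Ref.~\onlinecite{KY}).

(iii) Let $m_{\rm sc}(E)=(E-\sqrt{E^2-4})/2$. For $E=2+i\eta$, with $\eta\le1$ and $M\eta$ sufficiently large, and for every $b>0$,
\begin{equation}
\mathbb P\Bigl(\bigl|M^{-1}\tr(E-H_0)^{-1}-m_{\rm sc}(E)\bigr|\ge\frac b{M\eta}\Bigr)\le\frac Cb .
\end{equation}
This is Theorem 1 of Ref.~\onlinecite{CMS} for $\beta=2$ and Theorem 1.1 of Ref.~\onlinecite{GNT} for $\beta=1$.

Put $v_j^M=\sqrt MB_0^\dagger u_j$. By (ii), Lindeberg's theorem applies conditionally on $H_0$. Together with (i), it shows that any finite number of the pairs $(a_j^M,v_j^M)$ converge jointly in law to the $(a_j,v_j)$. We define
\begin{equation}
\cG_M(z)=M^{1/3}\bigl[B_0^\dagger(2+M^{-2/3}z-H_0)^{-1}B_0-1\bigr]=\sum_j\frac{v_j^Mv_j^{M\dagger}}{z-a_j^M}-M^{1/3}.
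\end{equation}
Its conditional mean given $H_0$ is the scalar $Y_M(z)=\sum_j(z-a_j^M)^{-1}-M^{1/3}$. Let $\cG_M^T$ be the expression (\ref{GT}) built from the $(a_j^M,v_j^M)$.

Fix a large $T$ and apply (iii) with $\eta=TM^{-2/3}$ and $b=\sqrt T$. For large $M$, outside an event of probability at most $CT^{-1/2}$,
\begin{equation}
|Y_M(iT)+\sqrt{iT}|\le2T^{-1/2},\qquad\sum_j\frac1{(a_j^M)^2+T^2}=\frac{|\mathrm{Im}\,Y_M(iT)|}T\le CT^{-1/2}.
\label{local}
\end{equation}
The usual variance bound for quadratic forms in independent variables shows that the conditional mean of $\|\cG_M(iT)-Y_M(iT)\|^2$ is at most $C$ times the sum in Eq.~(\ref{local}). For $|z|\le R$, the terms of $\cG_M(z)-\cG_M(iT)$ with $a_j^M\le-T^3$ have total norm at most
\begin{equation}
CT\sum_j\frac{\|v_j^M\|^2}{(a_j^M)^2+T^6}.
\end{equation}
By Eq.~(\ref{local}) with $T^3$ in place of $T$, the conditional mean of this quantity is at most $CT^{-1/2}$. Hence, for every $R$ and every $c>0$,
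\begin{equation}
\lim_{T\to\infty}\limsup_{M\to\infty}\;\mathbb P\Bigl(\sup_{|z|\le R}\|\cG_M(z)-\cG_M^T(z)\|>c\Bigr)=0 .
\label{approx}
\end{equation}

For fixed $T$, almost surely only finitely many $a_j$ exceed $-T^3$ and none equals it. Therefore $\cG_M^T\to\cG^T$ in law, jointly for finitely many $T$. Equation~(\ref{approx}) then shows that $\cG^T$ is Cauchy in probability, and we call its limit $\cG$. It also shows that, for fixed $T_0^3>R$, the holomorphic function $\cG_M-\cG_M^{T_0}$ converges in law to $\cG-\cG^{T_0}$ on $|z|\le R$, jointly with the pairs $(a_j^M,v_j^M)$.

Let $\sigma=\sqrt{M/n}$ and $\zeta=e^{\delta\kappa}$. Then $E/\sigma=2+M^{-2/3}z_M$, where $z_M\to s+\kappa^2$. We have $\tilde H=\sigma^{-1}\Gamma^\dagger[1+M^{-1/3}\cG_M(z_M)]\Gamma$, and so
\begin{equation}
\zeta-\tilde H=\sigma^{-1}M^{-1/3}\,\Gamma^\dagger\bigl[\kappa+W+o(1)-\cG_M(z_M)\bigr]\Gamma .
\end{equation}
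The term $o(1)$ is holomorphic in $\kappa$ and tends to zero in probability, locally uniformly. A Hermitian block of order $M^{-1/2}$ on the end sites would be absorbed into it. This covers leads attached directly to sites of a Wigner matrix.

By Eq.~(\ref{p}), the poles in a bounded region of the $\kappa$-plane are, for $T_0$ large enough, the zeros of
\begin{equation}
\prod_{a_j^M>-T_0^3}(z_M-a_j^M)\;\det\bigl[\kappa+W+o(1)-\cG_M(z_M)\bigr].
\end{equation}
This function is holomorphic, since each term of $\cG_M$ has a residue of rank one. In a Skorokhod coupling it converges locally uniformly away from finitely many points, and hence everywhere by the maximum principle. The limit is not identically zero. Indeed, in the open first quadrant $\mathrm{Im}\,\cG(s+\kappa^2)\le0$, so the matrix in Eq.~(\ref{secular}) has positive imaginary part and is invertible. Hurwitz's theorem gives the convergence of the poles. Applied to the limiting function, it also gives the continuity in $W$. This proves Theorem~\ref{univ}.

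\end{document}
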